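# How Fast Can Normalized Error Feedback Climb? A Sharp Stepsize Threshold under $(L_0,L_1)$-Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast normalized error feedback can increase the loss it is meant to minimize. With at least two $(L_0,L_1)$-smooth clients and $\alpha$-contractive compressors, the worst-case loss of ‖EF21‖ grows like $\exp(\kappa(\alpha)L_1^2\sum_k\gamma_k^2)$, and we find $\kappa(\alpha)$ exactly for every $\alpha$. Consequently, the standard stepsize $\gamma_0/\sqrt{k+1}$ has worst-case convergence exponent exactly $\frac12-\kappa(\alpha)L_1^2\gamma_0^2$ when this number is positive. When it is negative, the gradient norm can tend to infinity. The Top-$s$ sparsifier diverges at stepsizes of the same order, whereas no threshold exists for one client or for convex clients. Finally, we show that the stochastic momentum variant has no threshold either. With its standard decreasing stepsizes, it attains the $\widetilde{\mathcal O}(K^{-1/4})$ rate without knowing the horizon or any problem parameter.

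## 1 Introduction

Distributed training relies on compression to reduce communication, and on error feedback to repair the resulting bias. Many training losses lack a Lipschitz gradient and are better described by $(L_0,L_1)$-smoothness (Zhang et al., 2020). For such losses, Khirirat et al. (2024) introduced ‖EF21‖, a normalized version of EF21 (Richtárik et al., 2021). Given the horizon $K$, the constant stepsize $\gamma_0/\sqrt{K+1}$ yields the $\mathcal O(K^{-1/2})$ rate for every $\gamma_0>0$.

Their bound contains a factor exponential in $L_1^2\gamma_0^2/\alpha$, because their analysis allows the loss to grow along the run. The factor is absent from their single-node theorem. It is natural to suspect an artifact, since a normalized method with small steps hardly seems able to climb for long. We therefore ask: *can normalized error feedback really climb at an exponential rate, and if so, at which one?*

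The answer also decides whether their guarantee extends to decreasing stepsizes, which they left for future work.

### 1.1 Contributions

**• The exact growth constant.** We prove matching upper and lower bounds on the growth exponent (Theorems 1 and 2). The constant is

$$
\kappa(\alpha)=\begin{cases}\sqrt{1-\alpha}/\alpha, & 0<\alpha\le 2\sqrt2-2,\\[2pt] (1/\alpha-1/2)^2, & 2\sqrt2-2\le\alpha\le1.\end{cases}\tag{1}
$$

**• A sharp threshold.** With $\gamma_k=\gamma_0/\sqrt{k+1}$, the choice of $\gamma_0$ and the compression level change the *exponent* of the rate. Divergence is possible once $L_1^2\gamma_0^2>1/(2\kappa(\alpha))$ (Corollary 1).

**• What causes divergence.** An ordinary Top-$s$ sparsifier suffices (Theorem 3). Nonconvexity and a second client are both necessary (Theorem 4).

**• No threshold with momentum.** We prove anytime, parameter-agnostic convergence of ‖EF21-SGDM‖ for heterogeneous generalized smooth clients (Theorem 5).

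| Method | Smoothness | Clients | Needs $K$ | Rate |
|---|---|---|---|---|
| ‖EF21‖, Khirirat et al. (2024) | $(L_0,L_1)$ | any | yes | $\mathcal O(K^{-1/2})$ |
| ‖EF21-SGDM‖, Khirirat et al. (2024) | $(L_0,L_1)$ | any | yes | $\mathcal O(K^{-1/4})$, small $L_1\gamma_0$ |
| NSGD-M, Hübler et al. (2024) | $(L_0,L_1)$ | one | no | $\widetilde{\mathcal O}(K^{-1/4})$ |
| ‖EF21-SGDM‖, Sadiev et al. (2025) | $L$ | any | no | $\widetilde{\mathcal O}(K^{-1/4})$ |
| ‖EF21‖, **NEW** | $(L_0,L_1)$ | $\ge2$ | no | $\mathcal O(K^{-1/2+\kappa(\alpha)L_1^2\gamma_0^2})$, sharp exponent |
| ‖EF21-SGDM‖, **NEW** | $(L_0,L_1)$ | any | no | $\widetilde{\mathcal O}(K^{-1/4})$, every $\gamma_0$ |

*Table 1: Rates for $\min_{k\le K}\mathrm E\|\nabla f(x^k)\|$.*

## 2 Related Works

**Error feedback.** Fatkhullin et al. (2023) added momentum to EF21, and Khirirat et al. (2024) normalized both methods. Sadiev et al. (2025) analyzed normalized variants with decreasing stepsizes under $L$-smoothness. Berg Thomsen et al. (2026) found the tight rate of unnormalized EF21 on smooth strongly convex problems, where it does not depend on the number of clients. In our setting, one client and two clients behave differently.

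**Generalized smoothness.** We use the symmetric condition of Z. Chen et al. (2023). It is not preserved by sums, which only inherit a curvature bound in terms of the function value (Alimisis et al., 2025). We need this bound with its sharp leading constant, as used for convex sums by Rudomanov et al. (2026). Arguments of this type also appear in Li et al. (2023).

**Exponential factors and divergence.** Similar factors occur in upper bounds for SGD (Khaled and Richtárik, 2023). Hübler et al. (2024) showed that untuned normalized methods must pay a constant exponential in $L_1$. That cost comes from one large initial step and leaves the rate exponent unchanged. The growth studied here continues however small the steps become. Patel and Berahas (2022) constructed divergent runs of unnormalized gradient descent for locally Lipschitz gradients. Our use of smooth interpolation to build hard instances follows Drori and Shamir (2020).

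## 3 Preliminaries

**Notations.** The norm is Euclidean, $\operatorname{avg}_i=\frac1n\sum_{i=1}^n$, and $t_+=\max\{t,0\}$. Stepsizes are deterministic, positive and nonincreasing, and $S_k=\sum_{j<k}\gamma_j^2$. A schedule is *regular* if $\sum_k\gamma_k=\infty$ and $\gamma_{k+1}/\gamma_k\to1$.

**Problem formulation.** We minimize $f=\operatorname{avg}_if_i$ over $\mathbb R^d$.

**Assumption 1 (Lower Boundedness).** Each $f_i^{\inf}=\inf f_i$ is finite.

We write $F_i=f_i-f_i^{\inf}$ and $F=\operatorname{avg}_iF_i$. Thus $F=f-f^{\inf}+\delta^{\inf}$, where $\delta^{\inf}=f^{\inf}-\operatorname{avg}_if_i^{\inf}$ is the heterogeneity term of Khirirat et al. (2024).

**Assumption 2 (Generalized Smoothness).** Each $f_i$ is $C^1$, and there are $L_0,L_1>0$ such that for all $x,y$,

$$\|\nabla f_i(x)-\nabla f_i(y)\|\le\Big(L_0+L_1\sup_{w\in[x,y]}\|\nabla f_i(w)\|\Big)\|x-y\|.$$

**Assumption 3 (Contractive Compressor).** For some $\alpha\in(0,1]$, conditionally on everything preceding the call, $\mathrm E\|\mathcal C^k(v)-v\|^2\le(1-\alpha)\|v\|^2$.

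**Assumption 4 (Bounded Variance).** Conditionally on the past, $\nabla f_i(x^k;\xi_i^k)$ has mean $\nabla f_i(x^k)$ and variance at most $\sigma^2$.

**Algorithms.** From given $x^0$ and $g_i^{-1}$, both methods iterate

$$g_i^k=g_i^{k-1}+\mathcal C^k(v_i^k-g_i^{k-1}),\qquad g^k=\operatorname{avg}_ig_i^k,\qquad x^{k+1}=x^k-\gamma_ku^k,$$

where $u^k=g^k/\|g^k\|$, or a fixed unit vector if $g^k=0$. In ‖EF21‖, $v_i^k=\nabla f_i(x^k)$. In ‖EF21-SGDM‖, $v_i^k=(1-\eta_k)v_i^{k-1}+\eta_k\nabla f_i(x^k;\xi_i^k)$.

## 4 Normalized Error Feedback (‖EF21‖)

We first bound the growth of the loss.

**Theorem 1 (Growth of ‖EF21‖).** *Let Assumptions 1–3 hold. There is $C$, depending only on $\alpha$, such that if $L_1\gamma_0\le1/C$, then for all $k$,*

$$\mathrm EF(x^k)\le CV_0\exp\Big(\kappa(\alpha)L_1^2S_k+CL_1^3\sum_{j<k}\gamma_j^3\Big),$$

*where $V_0=F(x^0)+L_0/L_1^2+\operatorname{avg}_i\mathrm E\|\nabla f_i(x^0)-g_i^0\|^2/L_0$. If only $\lim_kL_1\gamma_k<1/C$, the bound holds with another finite constant in place of $V_0$.*

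For small $\alpha$ we have $\kappa(\alpha)\approx1/\alpha$, while the corresponding constant of Khirirat et al. (2024) is about $32/\alpha$. The next theorem shows that $\kappa(\alpha)$ cannot be lowered.

**Theorem 2 (Tightness).** *Let $n\ge2$, $\alpha\in(0,1]$ and $0<\kappa'<\kappa(\alpha)$. There is $\varepsilon>0$ with the following property. For every regular schedule with $\lim_kL_1\gamma_k<\varepsilon$, there are functions on $\mathbb R^3$ and deterministic compressors satisfying Assumptions 1–3, with $\delta^{\inf}=0$, such that for some $c>0$ and all $k\ge0$,*

$$F(x^k)\ge c\exp(\kappa'L_1^2S_k),\qquad\|\nabla f(x^k)\|\ge c\gamma_k\exp(\kappa'L_1^2S_k).\tag{2}$$

*If the stepsize is constant, then $F(x^k)\ge\frac12F(x^0)\exp(\kappa'L_1^2S_k)$.*

One instance serves for all $k$, all $L_0$ and all initial $g_i^{-1}$. For the stepsize $\gamma_0/\sqrt{K+1}$ and large $K$, the final loss can thus exceed the initial loss by the factor $\frac12\exp(\kappa'L_1^2\gamma_0^2)$. This statement concerns the last iterate. With decreasing stepsizes, the growth affects the best iterate as well.

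**Corollary 1 (Decreasing Stepsizes).** *Let $n\ge2$ and $\gamma_k=\gamma_0(k+1)^{-p}$ with $0<p<1$. Consider instances satisfying Assumptions 1–3, and put $W_K=\min_{k\le K}\mathrm E\|\nabla f(x^k)\|$.*

1. *If $p>1/2$, then $W_K=\mathcal O(K^{p-1})$ on every instance.*
2. *If $p<1/2$, then for every $\gamma_0$ and $\alpha$ there is an instance with $\|\nabla f(x^k)\|\to\infty$.*
3. *If $p=1/2$, let $\theta=\kappa(\alpha)L_1^2\gamma_0^2$. Then $W_K=\mathcal O(K^{\theta-1/2})$ on every instance. For every $\theta'<\theta$, some instance has $\|\nabla f(x^k)\|\ge c(k+1)^{\theta'-1/2}$ for all $k$.*

Hence no $\gamma_0>0$ gives the $\widetilde{\mathcal O}(K^{-1/2})$ rate with $p=1/2$. The threshold for $L_1\gamma_0$ is $\sqrt2$ without compression and about $\sqrt{\alpha/2}$ for small $\alpha$.

**The mechanism.** The gradients of two clients oscillate in opposite directions, so their messages are spent on components that cancel at the server. The remaining error hides an uphill slope of order $\ell\gamma_k/\alpha$, where $\ell$ is the local curvature. Each step then raises the loss by about $\ell\gamma_k^2/\alpha$. Since $\ell$ can be as large as $L_1^2F$, the increases compound.

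The compressors in Theorem 2 are tailored to the instance. The same mechanism works for Top-$s$, which keeps the $s$ entries of largest magnitude, breaks ties by index, and has $\alpha=s/d$.

**Theorem 3 (Divergence with Top-$s$).** *Let $n\ge2$, $A=\lfloor(d-3)/(2s)\rfloor\ge1$ and $0<\kappa'<A$. There is $\varepsilon>0$ with the following property. For every regular schedule with $\lim_kL_1\gamma_k<\varepsilon$ and $\inf_k\gamma_k\exp(\kappa'L_1^2S_k)>0$, there are functions on $\mathbb R^d$ satisfying Assumptions 1–2 on which ‖EF21‖, with Top-$s$ and $g_i^{-1}=\nabla f_i(x^0)$, satisfies (2). Moreover, $g^k=g^0$ for all $k$.*

With $\gamma_k=\gamma_0/\sqrt{k+1}$, Top-$s$ can therefore diverge once $L_1^2\gamma_0^2>1/(2A)$. Together with Corollary 1, this locates its threshold in $\gamma_0$ within a factor $\sqrt2+o(1)$ as $s/d\to0$. The server's estimate stays constant while the true gradient tends to infinity.

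**Theorem 4 (One Client or Convex Clients).** *Let Assumptions 1–3 hold and $\gamma_k=\gamma_0/\sqrt{k+1}$. If $n=1$, or if every $f_i$ is convex, then $W_K=\mathcal O(K^{-1/2}\log K)$ for every $\gamma_0>0$.*

## 5 Stochastic Gradients and Momentum (‖EF21-SGDM‖)

For the momentum method, the analysis of Khirirat et al. (2024) allows growth exponential in $L_1^2\sum_k\gamma_k^2/\eta_k$. For the standard decreasing schedules, this sum is about $\gamma_0^2\log K$. This is the borderline case of Corollary 1, so one might expect another threshold. There is none.

**Theorem 5 (Convergence of ‖EF21-SGDM‖).** *Let Assumptions 1–4 hold, $\gamma_k=\gamma_0(k+1)^{-3/4}$ and $\eta_k=(k+1)^{-1/2}$. For every $\gamma_0>0$,*

$$\mathrm EF(x^K)=\mathcal O(\log^{3/2}K),\qquad\min_{k\le K}\mathrm E\|\nabla f(x^k)\|=\mathcal O\big(K^{-1/4}\log^{3/2}K\big).$$

The momentum lag can be absorbed into a kinetic energy term, so it cannot sustain a climb as compression error does. As in Corollary 1 and Theorem 4, the hidden constants depend on the instance and on $\gamma_0$. They can be exponential in $L_1\gamma_0$, in line with Hübler et al. (2024).

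## 6 Conclusion and Future Works

The exponential growth allowed by the analysis of ‖EF21‖ is real, and its constant is (1). It determines the exponent and the divergence threshold of the stepsize $\gamma_0/\sqrt{k+1}$. Two questions remain open. At $\theta=1/2$ we exclude every polynomial rate but do not decide convergence. For Top-$s$ with small $s/d$, we determine the growth constant only within a factor of about two.

## A Lemmas

Replacing $f_i(x)$ by $(L_1^2/L_0)f_i(x/L_1)$ and $\gamma_k$ by $L_1\gamma_k$, and rescaling the compressors, we assume $L_0=L_1=1$. Put

$$G^k=\nabla f(x^k),\qquad D_i^k=\nabla f_i(x^{k+1})-\nabla f_i(x^k),\qquad e_i^k=v_i^k-g_i^k.$$

Dropping the client index means averaging over clients. The symbol $\mathrm E_k$ conditions on the history up to the computation of $x^{k+1}$. All expectations below are finite, since each $x^k$ lies in a deterministic ball.

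Let $q=\sqrt{1-\alpha}$, $\rho=q/\alpha$ and $\tau=q\rho=\alpha\rho^2$. Expanding squares gives

$$q^2\|e+D\|^2-\|e\|^2=\alpha\big(\rho^2\|D\|^2-\|e-\tau D\|^2\big).\tag{3}$$

**Lemma 1.** *For all $x,y$ and $\epsilon\in(0,1]$,*

$$1+\|\nabla f_i(y)\|\le\exp(\|y-x\|)\,(1+\|\nabla f_i(x)\|),\qquad1+\|\nabla f_i(x)\|\le(1+\epsilon)F_i(x)+2/\epsilon.$$

*Proof.* Along a unit-speed segment, $1+\|\nabla f_i\|$ is Lipschitz and bounds the absolute value of its own derivative almost everywhere. This gives the first claim.

Let $\Gamma=\|\nabla f_i(x)\|$. By the first claim, $\|\nabla f_i\|\ge(1+\Gamma)\exp(-t)-1$ within distance $t$ of $x$. By Peano's theorem, there is a curve from $x$ with velocity $-\nabla f_i/\|\nabla f_i\|$ for $t<\log(1+\Gamma)$. Integrating along it gives $F_i(x)\ge\Gamma-\log(1+\Gamma)$. Now apply $\log w\le\delta w+\log(1/\delta)-1$ with $w=1+\Gamma$ and $\delta=\epsilon/(1+\epsilon)$. ∎

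Define $\ell_i^k=\exp(\gamma_k)(1+\|\nabla f_i(x^k)\|)$. By Lemma 1, $\nabla f_i$ is $\ell_i^k$-Lipschitz on the ball of radius $\gamma_k$ about $x^k$, and

$$\|D_i^k\|\le\gamma_k\ell_i^k,\qquad\exp(-2\gamma_k)\le\ell_i^{k+1}/\ell_i^k\le\exp(\gamma_k),\qquad\|G^{k+1}\|\le\ell^k,\tag{4}$$

$$\ell^k\le\exp(\gamma_k)\big((1+\epsilon)F(x^k)+2/\epsilon\big).\tag{5}$$

For both methods and any vector $v$, we also have

$$F(x^{k+1})\le F(x^k)-\gamma_k\langle G^k,u^k\rangle+\tfrac12\gamma_k^2\ell^k,\qquad\langle v,u^k\rangle\ge\|v\|-2\|v-g^k\|.\tag{6}$$

The next lemma is the descent argument of Khirirat et al. (2024).

**Lemma 2.** *With $c_\alpha=\frac12+\frac{2q}{1-q}$, ‖EF21‖ satisfies*

$$\sum_{k\le K}\gamma_k\mathrm E\|G^k\|\le\mathcal O(1)+c_\alpha\sum_{k\le K}\gamma_k^2\mathrm E\ell^k.$$

*Proof.* We have $\mathrm E_k\|e_i^{k+1}\|\le q\|e_i^k\|+q\gamma_k\ell_i^k$. By (6), $U^k=F(x^k)+\frac{2\gamma_k}{1-q}\operatorname{avg}_i\|e_i^k\|$ obeys $\mathrm E_kU^{k+1}\le U^k-\gamma_k\|G^k\|+c_\alpha\gamma_k^2\ell^k$. Sum over $k$. ∎

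**Lemma 3 (Wells, 1973; Le Gruyer, 2009).** *Values $\varphi(x)$ and gradients $p(x)$ prescribed on a subset of a Euclidean space extend to a function on the whole space with $\ell$-Lipschitz gradient if and only if, for all $x,y$ in the subset,*

$$\varphi(y)-\varphi(x)\le\tfrac12\langle p(x)+p(y),y-x\rangle+\tfrac\ell4\|y-x\|^2-\tfrac1{4\ell}\|p(y)-p(x)\|^2.\tag{7}$$

Inequality (7) already holds if $p=\nabla\varphi$ is $\ell$-Lipschitz on the ball with diameter $[x,y]$. Indeed, that ball contains $w=\frac{x+y}2+\frac{p(y)-p(x)}{2\ell}$. Comparing the quadratic upper bound on $\varphi(w)$ from $x$ with the quadratic lower bound from $y$ gives (7).

## B Growth Bound for ‖EF21‖ (Theorem 1)

Assume $\alpha<1$ until the last paragraph of this section. Put $r=\min\{1,2\rho\}$ and $m=\rho r$. Checking the two cases gives

$$\kappa(\alpha)=\rho r+\frac{1-r^2}4=\frac m2+\frac\rho{2r},\qquad\tau\le m,\qquad\tau\min\Big\{1,\frac1{2m}\Big\}\le\frac m2.\tag{8}$$

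For $h>0$ define

$$\psi_h(G)=\tfrac12\|G\|+\tau\max_{\|p\|\le1}\Big\{\langle p,G\rangle-\tfrac{mh}2\|p\|^2\Big\}.$$

**Lemma 4.** *Let $\|u\|=1$, $P\ge0$, $\|D\|\le h$ and $G=Pu+z+\tau D$. Then*

$$-\langle G+D/2,u\rangle\le\frac{\|z\|^2}{2mh}+\frac{mh}2+\psi_h(G+D)-\psi_h(G).$$

*Proof.* By scaling, take $h=1$. Write $\psi_1=\frac12\|\cdot\|+\tau\phi$. The function $\phi$ is convex and nondecreasing in the norm, with $\nabla\phi(v)=v/\max\{m,\|v\|\}$ and $\phi(v)\ge\|v\|-m/2$.

Let $t=\langle G,u\rangle$ and $t'=\langle G+D,u\rangle$. Since $\frac12(t'+\|G+D\|)\ge t'_+$, it suffices to prove

$$\tfrac12(\|G\|-t)-t'_+\le T:=\frac{\|z\|^2}{2m}+\frac m2+\tau\big(\phi(G+D)-\phi(G)\big).$$

We use $\|z\|^2/(2m)\ge\langle p,z\rangle-\frac m2\|p\|^2$, which holds for every $p$.

*Case $t\le0$.* Take $p=\nabla\phi(G)$, so that $\langle p,u\rangle\le0$. Convexity gives

$$T\ge\langle p,G-Pu\rangle-\tfrac m2\|p\|^2+\tfrac m2\ge\phi(G)+\tfrac m2\ge\|G\|,$$

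which suffices.

*Case $t>0$.* Let $\perp$ denote projection orthogonal to $u$. Put $y=\min\{t,t'_+\}$, so that $0\le t-y\le1$ and $y\le|t'|$. Let $G'=G_\perp+yu$, $M=\max\{m,\|G'\|\}$ and $p=G_\perp/M$. Then

$$\phi(G+D)\ge\phi(G'+D_\perp)\ge\phi(G')+\langle p,D_\perp\rangle,\qquad\phi(G)-\phi(G')\le J:=\int_y^t\min\{1,w/m\}\,dw.$$

Since $z_\perp=G_\perp-\tau D_\perp$, we obtain $T\ge\frac m2+\frac{\|G_\perp\|^2}{2M}-\tau J$. It remains to check

$$\tfrac12(\|G\|-t)+\tau J\le\frac m2+\frac{\|G_\perp\|^2}{2M}+y.$$

If $\|G\|+t<m$, the first term on the left is below $m/2-t$, and $\tau J\le\tau t/m\le t$. Otherwise $M\le\|G\|+t$, so

$$\tfrac12(\|G\|-t)=\frac{\|G_\perp\|^2}{2(\|G\|+t)}\le\frac{\|G_\perp\|^2}{2M}.$$

Moreover, $J\le y/m+\int_0^1\min\{1,w/m\}\,dw$, so $\tau J\le y+m/2$ by (8). ∎

### B.1 Proof of Theorem 1

In this proof, $\mathcal O(\cdot)$ depends only on $\alpha$, and $\gamma_0$ is small enough in terms of $\alpha$. Put

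$$h_k=\gamma_k\ell^k,\qquad R_k=\operatorname{avg}_i\frac{\|e_i^k\|^2}{\ell_i^k},\qquad\widetilde R_k=\mathrm E_k\operatorname{avg}_i\frac{\|e_i^{k+1}\|^2}{\ell_i^k},\qquad Q_k=\operatorname{avg}_i\frac{\|D_i^k\|^2}{\ell_i^k}\le\gamma_k^2\ell^k.$$

**Step 1: one iteration with frozen weights.** Let $z=e^k-\tau D^k$, so that $G^k=\|g^k\|u^k+z+\tau D^k$. Averaging the local form of (7) gives

$$F(x^{k+1})-F(x^k)\le-\gamma_k\langle G^k+D^k/2,u^k\rangle+\tfrac14\gamma_k^2\ell^k-\tfrac14Q_k.$$

Assumption 3, identity (3) and the Cauchy–Schwarz inequality give

$$\frac{\widetilde R_k-R_k}{2\alpha m}\le\frac\rho{2r}Q_k-\frac{\|z\|^2}{2m\ell^k}.$$

Add these inequalities and apply Lemma 4 with $h=h_k$. The terms in $z$ cancel. The coefficient $\frac\rho{2r}-\frac14$ of $Q_k$ is nonnegative, so (8) yields

$$F(x^{k+1})-F(x^k)+\frac{\widetilde R_k-R_k}{2\alpha m}-\gamma_k\big(\psi_{h_k}(G^{k+1})-\psi_{h_k}(G^k)\big)\le\kappa(\alpha)\gamma_k^2\ell^k.\tag{9}$$

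**Step 2: updating the weights.** Young's inequality gives $\widetilde R_k\le qR_k+\frac{q^2}{1-q}Q_k$, and (4) gives $\mathrm E_kR_{k+1}\le\exp(2\gamma_k)\widetilde R_k$. Hence

$$\mathrm E_kR_{k+1}\le\widetilde R_k+3\gamma_kR_k+\mathcal O(\gamma_k^3\ell^k),\qquad\gamma_{k+1}\mathrm E_kR_{k+1}\le\tfrac{1+q}2\gamma_kR_k+\mathcal O(\gamma_k^3\ell^k).$$

Also, $0\le\psi_h\le(\frac12+\tau)\|\cdot\|$ and $\psi_h-\psi_{h'}\le\frac{\tau m}2(h'-h)_+$. By (4),

$$\gamma_k\psi_{h_k}(G^{k+1})-\gamma_{k+1}\psi_{h_{k+1}}(G^{k+1})\le\mathcal O(\gamma_k^3+\gamma_k-\gamma_{k+1})\,\ell^k.$$

Define

$$\Phi_k=1+F(x^k)+\Big(\frac1{2\alpha m}+\frac{3\gamma_k}{\alpha m(1-q)}\Big)R_k-\gamma_k\psi_{h_k}(G^k).$$

Combining these estimates with (9),

$$\mathrm E_k\Phi_{k+1}\le\Phi_k+\big(\kappa(\alpha)\gamma_k^2+\mathcal O(\gamma_k^3+\gamma_k-\gamma_{k+1})\big)\ell^k.$$

**Step 3: solving the recursion.** Lemma 1 gives $\|G^k\|\le2(1+F(x^k))$, so $1+F(x^k)\le(1+\mathcal O(\gamma_k))\Phi_k$. By (5), for any $\epsilon_k\in(0,1]$,

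$$\mathrm E\Phi_{k+1}\le\mathrm E\Phi_k+a_k\big((1+\epsilon_k)\mathrm E\Phi_k+2/\epsilon_k\big),\qquad a_k=\kappa(\alpha)\gamma_k^2+C'(\gamma_k^3+\gamma_k-\gamma_{k+1}),$$

where $C'$ depends only on $\alpha$. Let $A_k=\sum_{j<k}a_j$, $\epsilon_k=\exp(-A_{k+1}/2)$ and $w_k=\exp(-A_k)\mathrm E\Phi_k$. Then

$$w_{k+1}+2\le(1+a_k\epsilon_k)(w_k+2),\qquad\sum_ka_k\epsilon_k\le\int_0^\infty\exp(-t/2)\,dt=2.$$

Thus $\mathrm E\Phi_k\le\exp(2+A_k)(\mathrm E\Phi_0+2)$. The differences $\gamma_k-\gamma_{k+1}$ telescope, and $\mathrm E\Phi_0+2=\mathcal O(V_0)$. This proves the bound. If the first steps are large, apply it conditionally from the first index at which the stepsize is small enough.

For $\alpha=1$, omit $R_k$ and take $\psi_h=\frac12\|\cdot\|$. Since $G^k=\|G^k\|u^k$, we have $-\langle G^k+D^k/2,u^k\rangle\le\frac12(\|G^{k+1}\|-\|G^k\|)$. So (9) holds with $\kappa(1)=1/4$, and the remaining steps are unchanged. ∎

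## C Lower Bounds for ‖EF21‖ (Theorems 2 and 3)

### C.1 A Hard Pair of Clients

Fix the following data:

- numbers $a\in(0,1)$ and $r\in[0,1]$, with $b=(1-r^2)/4$;
- a slope $\zeta\ne0$ with $\zeta+b>0$;
- a bounded sequence $\chi_k\in\mathbb R^N$ with $\|\chi_{k+1}-\chi_k\|\le r$.

In this section, $\mathcal O(\cdot)$ does not depend on $k$, $\varepsilon$ or the schedule, and $\varepsilon>0$ is small in terms of the data.

Given a regular schedule with limit below $\varepsilon$, choose $k_0$ such that $\gamma_k\le\varepsilon$ and $\gamma_{k+1}\ge(1-\varepsilon)\gamma_k$ for $k\ge k_0$. Choose $\lambda_*$ with $\lambda_*\zeta<0$ and $|\lambda_*|\le\varepsilon/(1+\gamma_0)$. Define

$$y_k=\sum_{j<k}\gamma_j,\qquad\hat\gamma_k=\gamma_{\max\{k,k_0\}},\qquad\lambda_k=\begin{cases}\lambda_*,&k\le k_0,\\\min\{1,(k-k_0)\varepsilon\},&k>k_0.\end{cases}$$

Define $h:\mathbb R\to\mathbb R$ by $h(0)=0$, $h'=\varepsilon$ on $(-\infty,-1]$, and $h'(y_k)=a^3(\zeta+b)\hat\gamma_k\lambda_k$, with $h'$ linear in between. Then $h'$ and its Lipschitz constant are $\mathcal O(\varepsilon)$.

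Put $H_k=\exp(h(y_k))$ and $\mu_k=a^3\hat\gamma_kH_k$. Since $\gamma_k\max\{|\lambda_k|,|\lambda_{k+1}|\}\le\varepsilon$,

$$H_{k+1}-H_k=\mathcal O(\varepsilon)\mu_k,\qquad\mu_{k+1}=(1+\mathcal O(\varepsilon))\mu_k,\qquad\lambda_{k+1}-\lambda_k=\mathcal O(\varepsilon).\tag{10}$$

Once $\lambda_k=1$, we have $h(y_{k+1})-h(y_k)\ge a^3(\zeta+b)\gamma_{k+1}^2$. Therefore

$$H_k\ge c\exp\big(a^3(\zeta+b)S_k\big),\tag{11}$$

with $c>0$ independent of $k$ and $\lambda_*$. For a constant stepsize $\gamma$, take $k_0=0$. The first $\lceil1/\varepsilon\rceil$ steps then lose only $\mathcal O(\gamma^2/\varepsilon)=\mathcal O(\varepsilon)$ in the exponent, so $c=1/2$ works.

**Lemma 5.** *There are positive functions $f_\pm$ on $\mathbb R\times\mathbb R\times\mathbb R^N$ that satisfy the inequality of Assumption 2 with $(L_0,L_1)=(0,1)$, such that $\inf(f_++f_-)=0$ and*

$$f_\pm(0,y_k,0)=H_k,\qquad\nabla f_\pm(0,y_k,0)=(\pm aH_k,\ \mu_k\lambda_k\zeta,\ \pm\mu_k\chi_k).\tag{12}$$

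*Proof.* We first construct a function $\omega(y,z)$. At $(y_k,0)$, prescribe the value $0$ and the gradient $p_k=a^3\hat\gamma_k(-b\lambda_k,\chi_k)$. On $\{\|z\|\ge\sqrt\varepsilon\}$, prescribe zero value and zero gradient. For points $w,w'$ at distance $T$, condition (7) with $\ell=a^2$ reads

$$\tfrac12|\langle p+p',w-w'\rangle|+\frac{\|p-p'\|^2}{4a^2}\le\frac{a^2}4T^2.$$

For nodes $j<k$, we have $\hat\gamma_k\le\hat\gamma_j\le T$. Summing consecutive differences gives $\|p_k-p_j\|\le a^3(r+\mathcal O(\varepsilon))T$. The left side is thus at most

$$\big(a^3b+a^4r^2/4+\mathcal O(\varepsilon)\big)T^2\le\big(a^3/4+\mathcal O(\varepsilon)\big)T^2.$$

For a node and a point with $\|z\|\ge\sqrt\varepsilon$, the left side is $\mathcal O(\sqrt\varepsilon)T^2$, because $p_k=\mathcal O(\varepsilon)$. For all other pairs it is zero. By Lemma 3, $\omega$ exists and has an $a^2$-Lipschitz gradient. Every point is within $\sqrt\varepsilon$ of $\{\|z\|\ge\sqrt\varepsilon\}$, so $\omega$ is bounded and $\|\nabla\omega\|\le\sqrt\varepsilon$.

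Now set

$$f_\pm(t,y,z)=\exp\big(\pm at+h(y)+\omega(y,\pm z)\big).$$

Then (12) holds, and $f_\pm(0,y,0)\to0$ as $y\to-\infty$. The gradients are locally Lipschitz, and almost everywhere

$$\nabla^2f_+/f_+=\operatorname{diag}(a^2,\nabla^2\omega)+\mathcal O(\sqrt\varepsilon).$$

Hence $\|\nabla^2f_+\|\le(a^2+\mathcal O(\sqrt\varepsilon))f_+\le af_+\le\|\nabla f_+\|$. Integration gives Assumption 2 on almost every segment, and continuity gives it on every segment. The function $f_-$ is a reflection of $f_+$. ∎

We take $f_1=f_+$, $f_2=f_-$, $f_i=0$ for $i\ge3$, and $x^0=0$. Then $\delta^{\inf}=0$. Suppose that $x^k=(0,y_k,0)$ for all $k$ and that $a^3(\zeta+b)\ge\kappa'$. Then $F(x^k)=2H_k/n$ and $\|G^k\|=2\mu_k|\lambda_k\zeta|/n$, so (11) gives all the claimed lower bounds. It remains to show that $g^k$ always points in the negative $y$-direction.

### C.2 Proof of Theorem 2

If $\alpha=1$, take $N=1$, $r=0$, $\chi_k=0$, and choose $\zeta<0$ and $a$ with $a^3(\zeta+1/4)\ge\kappa'$. Every $\lambda_k\zeta$ is negative, so the exact gradient has the required direction.

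If $\alpha<1$, take $N=1$, $r=\min\{1,2\rho\}$ and $\chi_k=(-1)^kr/2$. By (8), we can choose $0<\zeta<\zeta'<\rho r$ and $a$ with $a^3(\zeta+b)\ge\kappa'$. We prescribe the errors

$$e_\pm^k=\mu_k(\lambda_k)_+\big(0,\ \zeta',\ \pm(-1)^{k+1}\tau r\big).$$

With these errors, $g^k=\frac2n\mu_k\big(0,\lambda_k\zeta-(\lambda_k)_+\zeta',0\big)$, whose middle entry is negative for every $k$.

To realize them, let $\mathcal C^0$ be the identity, so that $e_\pm^0=0$. Write $\lambda=(\lambda_k)_+$. By (10) and (12), the compressor inputs at step $k+1$ are

$$w_\pm=e_\pm^k+D_\pm^k=\mu_k\Big[\big(0,\ \lambda\zeta',\ \pm(-1)^{k+1}r(1+\lambda\tau)\big)+\mathcal O(\varepsilon)\Big].$$

They are distinct and nonzero. Define $\mathcal C^{k+1}(w_\pm)=w_\pm-e_\pm^{k+1}$, and let $\mathcal C^{k+1}$ be the identity elsewhere. By (3) and (10),

$$\frac{q^2\|w_\pm\|^2-\|e_\pm^{k+1}\|^2}{\mu_k^2}=\alpha\big(\rho^2r^2-\lambda^2\zeta'^2-(1-\lambda)^2\tau^2r^2\big)+\mathcal O(\varepsilon).$$

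The bracket is at least $\rho^2r^2-\max\{\zeta',\tau r\}^2>0$, uniformly in $\lambda\in[0,1]$. So $\mathcal C^{k+1}$ is $\alpha$-contractive for small $\varepsilon$. ∎

### C.3 Proof of Theorem 3

Let $N=sA+1$. Use one coordinate of $\mathbb R^d$ for $t$ and a block $Z$ of $N$ coordinates for $z$. The remaining block $Y$ has $|Y|\ge N$, and we set $y=|Y|^{-1/2}\sum_{j\in Y}x_j$. This linear map has orthonormal rows, so composing with it preserves Assumption 2.

Take $r=1$, and choose $\zeta<A$ and $a$ with $a^3\zeta\ge\kappa'$. Let $B=2/(1-q)$, fix an integer $W\ge A+B\sqrt N$, and put

$$\chi_{k,j}=\operatorname{dist}(k-jW,\,2NW\mathbb Z)/\sqrt N,\qquad j=1,\dots,N.$$

Each coordinate moves by $1/\sqrt N$ per step. At most one coordinate reverses direction in any time interval $(k-W,k)$.

By (11) and the hypothesis on the schedule, $\inf_k\mu_k$ has a positive lower bound independent of $\lambda_*$. Choose $\lambda_*$ so small that $\mu_0|\lambda_*|\le\varepsilon\inf_k\mu_k$.

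We show by induction that neither of the first two clients sends a $Y$-coordinate at any step $k\ge1$. Suppose that this holds before step $k$. Top-$s$ commutes with sign changes, so their $t$- and $Z$-coordinates cancel at the server. Thus $g^0=\dots=g^{k-1}=\nabla f(x^0)$, which points in the negative $y$-direction, and $x^0,\dots,x^k$ are the intended points. By (10),

$$\|e_+^{l+1}\|\le q(\|e_+^l\|+2\mu_l)\qquad(l<k).$$

Since $e_+^0=0$ and $q(B+2)<B$, it follows that $\|e_+^l\|\le B\mu_l$ for $l\le k$.

Consider the input $w=\nabla f_+(x^k)-g_+^{k-1}$. Discard from $Z$ the coordinate that reversed in $(k-W,k)$, if any, and all coordinates sent in the previous $A-1$ steps. At least $N-1-s(A-1)=s$ coordinates remain. Let $j$ be one of them, last sent at time $l$, with $l=0$ if it was never sent. Then $k-l\ge\min\{k,A\}$.

- If $k-l\le W$, then $w_j=\mu_k\chi_{k,j}-\mu_l\chi_{l,j}$, whose magnitude is $\mu_k(k-l+\mathcal O(\varepsilon))/\sqrt N$.
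- If $k-l>W$, then $w_j=(e_+^{k-W})_j+\mu_k\chi_{k,j}-\mu_{k-W}\chi_{k-W,j}$, whose magnitude is at least $\mu_k(W-B\sqrt N-\mathcal O(\varepsilon))/\sqrt N$.

In both cases, $|w_j|\ge\mu_k(\min\{k,A\}-\mathcal O(\varepsilon))/\sqrt N$. On the other hand, every $Y$-coordinate of $w$ has magnitude

$$\frac{\zeta|\mu_k\lambda_k-\mu_0\lambda_*|}{\sqrt{|Y|}}\le\frac{\mu_k\,\zeta\,(\min\{1,k\varepsilon\}+\varepsilon)}{\sqrt N}.$$

Since $\zeta<A$, this is strictly smaller for small $\varepsilon$, uniformly in $k\ge1$. So Top-$s$ selects no $Y$-coordinate. The same holds for $f_-$ by symmetry. ∎

## D Decreasing Stepsizes (Corollary 1 and Theorem 4)

**Proof of Corollary 1.** For $p>1/2$, Theorem 1 and (5) give $\mathrm E\ell^k=\mathcal O(1)$. For $p=1/2$, we have $S_k=\gamma_0^2\log(k+1)+\mathcal O(1)$ and $\sum_k\gamma_k^3<\infty$, so $\mathrm E\ell^k=\mathcal O((k+1)^\theta)$. The right side of Lemma 2 is therefore $\mathcal O(1)$ in the first case and $\mathcal O(K^\theta)$ in the second. Divide by $\sum_{k\le K}\gamma_k$. The lower bounds follow from (2). ∎

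**Proof of Theorem 4.** By Lemma 2, it suffices to show that, for all large $k$,

$$c_\alpha\gamma_k^2\ell^k\le\tfrac12\gamma_k\|G^k\|+\mathcal O(\gamma_k^2).$$

For $n=1$, this follows from $\ell^k=\exp(\gamma_k)(1+\|G^k\|)$ and $\gamma_k\to0$.

For convex clients, let $M_R$ bound every $F_i$ on the ball of radius $R$ about $x^0$. Maximize the tangent plane of $F_i$ at $x$ over this ball, use $F_i(x)\ge0$, and average. This gives

$$R\operatorname{avg}_i\|\nabla f_i(x)\|\le M_R+\langle\nabla f(x),x-x^0\rangle.$$

Since $\gamma_k\|x^k-x^0\|\le2\gamma_0^2$, the choice $R=4c_\alpha\gamma_0^2\exp(\gamma_0)$ proves the claim. ∎

## E Convergence of ‖EF21-SGDM‖ (Theorem 5)

Let $\nu\in(0,1]$ be a parameter of the analysis. Constants $C$ may depend on the instance and on $\gamma_0$, but not on $k$, $K$ or $\nu$. Put $M_k=1+\max_{j\le k}\mathrm EF(x^j)$. By (5), $\mathrm E\ell^k\le CM_k$.

**Step 1: a faster auxiliary momentum.** Let $\beta_k=\min\{1,\eta_k/\nu\}$ and

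$$w_i^k=(1-\beta_k)w_i^{k-1}+\beta_k\nabla f_i(x^k;\xi_i^k).$$

Here $\beta_0=1$, and $w_i^k=v_i^k$ when $\nu=1$. Following Cutkosky and Mehta (2020), unroll $w_i^k-\nabla f_i(x^k)$ into a noise part and a drift part.

The second moment $s_k$ of the noise part obeys $s_k\le(1-\beta_k)^2s_{k-1}+\beta_k^2\sigma^2$. Since $(1-\beta_k)\beta_{k-1}\le\beta_k$, induction gives $s_k\le\beta_k\sigma^2$.

The drift part has norm at most $\sum_{j<k}(1-\beta_k)^{k-j}\gamma_j\ell_i^j$. By Chebyshev's sum inequality, for $k\ge1$,

$$\sum_{j<k}(1-\beta_k)^{k-j}\gamma_j\le\frac1{k\beta_k}\sum_{j<k}\gamma_j\le\frac{7\gamma_k}{\beta_k}.$$

Hence

$$\operatorname{avg}_i\mathrm E\|w_i^k-\nabla f_i(x^k)\|\le CM_k\gamma_k/\beta_k+\sigma\sqrt{\beta_k}.\tag{13}$$

**Step 2: the compression error.** We have $v_i^k-v_i^{k-1}=\eta_k(\nabla f_i(x^k;\xi_i^k)-v_i^{k-1})$. By (4) and by (13) with $\nu=1$, its average expected norm is at most $C(M_k\gamma_k+\eta_k)$. Unrolling $\mathrm E\|e_i^k\|\le q\mathrm E\|e_i^{k-1}\|+q\mathrm E\|v_i^k-v_i^{k-1}\|$ gives

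$$\mathrm E\|e^k\|\le C(M_k\gamma_k+\eta_k),\tag{14}$$

because $M_k$ is nondecreasing and $\gamma_k,\eta_k$ decay polynomially.

**Step 3: an energy inequality.** We use the norm of a shifted momentum as a kinetic energy, in the spirit of the Hamiltonian analysis of L. Chen et al. (2024). Let $p^k=v^k-\nu w^k$ and $k_0=\lceil\nu^{-2}\rceil$. For $k\ge k_0$ we have $\nu\beta_k=\eta_k$, so the fresh stochastic gradient cancels:

$$p^{k+1}=(1-\beta_{k+1})p^k+(\beta_{k+1}-\eta_{k+1})v^k.$$

Thus $\|p^{k+1}\|-\|p^k\|\le\beta_{k+1}(\|v^k\|-\|p^k\|)$. By (6),

$$\langle w^k,u^k\rangle\ge\frac{\|v^k\|-\|p^k\|-2\|e^k\|}\nu\ge\frac{\|p^{k+1}\|-\|p^k\|}{\eta_{k+1}}-\frac{2\|e^k\|}\nu.$$

The ratio $\gamma_k/\eta_{k+1}$ decreases. Therefore $\mathcal E_k=F(x^k)+\frac{\gamma_k}{\eta_{k+1}}\|p^k\|$ satisfies

$$\mathcal E_{k+1}\le\mathcal E_k+\gamma_k\|G^k-w^k\|+\frac{2\gamma_k}\nu\|e^k\|+\tfrac12\gamma_k^2\ell^k.$$

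Using (13), (14) and $k^{-1/4}\le\sqrt\nu$, we get

$$\mathrm E\mathcal E_{k+1}\le\mathrm E\mathcal E_k+C\Big(\frac\nu k+\frac1{\nu k^{3/2}}\Big)M_k+\frac C{k\sqrt\nu}.$$

We also have $F(x^k)\le\mathcal E_k$, $\mathrm E\mathcal E_{k_0}\le CM_{k_0}$ by (13), and $\sum_{k\ge k_0}k^{-3/2}\le3\nu$. Summing and applying the discrete Grönwall inequality gives

$$M_K\le C\big(M_{k_0}+\nu^{-1/2}\log K\big)K^{C\nu}\qquad(K\ge k_0).\tag{15}$$

**Step 4: choosing $\nu$.** The sequence $M_k$ does not depend on $\nu$. A small fixed $\nu$ in (15) gives $M_k=\mathcal O(\sqrt k)$. For large $K$, now take $\nu=1/\log K$. Then $M_{k_0}=\mathcal O(\log K)$, and (15) gives $M_K=\mathcal O(\log^{3/2}K)$.

Finally, (6), (14) and (13) with $\nu=1$ give

$$\gamma_k\mathrm E\|G^k\|\le\mathrm EF(x^k)-\mathrm EF(x^{k+1})+CM_k/k.$$

Sum over $K/2\le k\le K$. The right side totals at most $CM_K$, and the stepsizes total $\Omega(K^{1/4})$. This proves the theorem. ∎
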